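# Boundary Collapse and the Critical Basis Size for Sequential Designs using Hilbert Space Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert space Gaussian process (HSGP) surrogate of Zhu and Li (2026) gives a closed form for the integrated mean squared error (IMSE) acquisition function. Its designs are known to fill the domain only because a separation constraint forces them to. We determine when the surrogate does so on its own. Consider noiseless observations on a cube in dimension $d\ge2$, a Matérn kernel with integer $\tau=\nu+d/2$, and $m^d$ basis functions on a logarithmically padded box $(-L,L)^d$, with $m/L$ above a fixed constant. We prove that $N$ unconstrained steps attain the optimal IMSE rate if and only if
$$m/L\gtrsim N^{\frac1d-\frac1{2\tau(d-1)}}.$$
Thus order $N^{1-d/(2\tau(d-1))}$ basis functions are necessary, and are sufficient up to a factor $(\log N)^d$. Below the threshold, all but a vanishing fraction of the points accumulate at the boundary. If $m/L$ stays bounded, the IMSE decays more slowly than $N^{-d/(d-1)}$, however smooth the kernel. In one dimension, a fixed basis already gives the optimal rate.

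## 1 Introduction

Sequential designs for Gaussian process emulation often add the point that most reduces the integrated posterior variance (Sacks et al., 1989; Binois et al., 2019). The required integral is explicit for only a few kernels. Gauthier and Pronzato (2014) approximate it with a truncated Mercer expansion. Zhu and Li (2026) use the sine basis of Solin and Särkkä (2020), which needs only the spectral density. They bound the error of the resulting surrogate, and their revised version adds relative error and acquisition regret bounds.

Their algorithm also uses $\gamma$-stabilization: each new point must lie at least $\gamma$ fill distances from the design. This makes the design quasi-uniform whatever function is maximized, so it hides what the surrogate itself prefers. We ask the following question.

> Without the constraint, where does the HSGP surrogate put its points, and how many basis functions does it need to produce a rate-optimal design?

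Maximizing the surrogate is a vector-valued $f/P$-greedy algorithm (Wirtz and Haasdonk, 2013), whose stabilized versions were studied by Wenzel et al. (2021). Without stabilization, the strongest result we know is due to Karvonen and Santin (2026). They prove the optimal quadrature rate when the target is the kernel mean of a positive doubling measure, and the rate $N^{-1/2}$ for signed measures. The HSGP targets are not kernel means of positive measures in general, because their minimum-norm extensions carry layer potentials on the boundary.

Such layers are known to limit the order of spline interpolation, and can be offset by deliberately adding centers near the boundary (Johnson, 2000; Hangelbroek, 2017; Löhndorf and Melenk, 2017). We show that the surrogate adds these centers by itself, at the expense of the interior. The effect is created by the approximation. It therefore differs from the boundary bias of exact acquisition functions studied by Bånkestad et al. (2026).

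There are three main contributions.

- **Acquisition.** For every design, we bound the maximum of the surrogate from below by an interior term and a boundary term.
- **Collapse.** When the basis is too small, the boundary term wins. We bound the number of interior points and deduce a suboptimal IMSE rate, for arbitrary tuning schedules.
- **Threshold.** We prove convergence rates without stabilization. The two directions give the critical value of $m/L$ up to constants. The corresponding basis is polynomially smaller than the design.

Section 2 defines the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Sequential design using the HSGP surrogate

### 2.1 Gaussian process regression

Let $\Omega=(-B,B)^d$, and let $k$ be the isotropic Matérn kernel with smoothness $\nu$, length scale $\ell$ and variance $\sigma^2$. Its spectral density $S(\omega)$ is proportional to $(2\nu/\ell^2+|\omega|^2)^{-\tau}$, where $\tau=\nu+d/2$.

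A design is a finite nonempty set $X\subset\bar\Omega$. Write $\mathbf K_X$ for its kernel matrix and $\mathbf k_X(t)=(k(t,x))_{x\in X}$. The posterior variance, its integral, and the fill distance are
$$P_X^2(t)=k(t,t)-\mathbf k_X^\top(t)\mathbf K_X^{-1}\mathbf k_X(t),\qquad I(X)=\int_\Omega P_X^2,\qquad h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X).$$
The best orders for $N$ points are $h_X\asymp N^{-1/d}$ and $I(X)\asymp N^{-2\nu/d}$. The exact acquisition is $\mathrm{IMSE}(t)=I(X)-I(X\cup\{t\})$.

### 2.2 The HSGP surrogate

For $\mathbf j\in\mathbb Z_+^d$, put $\omega_{\mathbf j}=\pi\mathbf j/(2L)$ and $\phi_{\mathbf j}(x)=L^{-d/2}\prod_i\sin\{\omega_{\mathbf j,i}(x_i+L)\}$. With $M=m^d$ basis functions, the approximate kernel is
$$\hat k_m(x,y)=\sum_{\mathbf j\in[m]^d}S(\omega_{\mathbf j})\phi_{\mathbf j}(x)\phi_{\mathbf j}(y).$$
Let $\hat{\mathbf k}_X(x)=(\hat k_m(x,y))_{y\in X}$. For $t\in\bar\Omega\setminus X$, the surrogate of Zhu and Li is
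$$\widehat{\mathrm{IMSE}}_m(t)=\frac1{P_X^2(t)}\int_\Omega\big[\hat k_m(x,t)-\hat{\mathbf k}_X^\top(x)\mathbf K_X^{-1}\mathbf k_X(t)\big]^2dx .$$
We write $g(X)$ for its supremum and call $\Lambda=\pi m/(2L)$ the *bandwidth*.

### 2.3 Sampling without stabilization

The supremum need not be attained, so we allow a tolerance $\alpha\in(0,1]$.

**Algorithm 1.** Start from a design $X_0$ of $N_0$ points. For $n=0,\dots,N-1$, choose any $t\in\bar\Omega\setminus X_n$ with $\widehat{\mathrm{IMSE}}_m(t)\ge\alpha g(X_n)$, and set $X_{n+1}=X_n\cup\{t\}$.

## 3 Theory

**Assumption 1.** The kernel is fixed, there is no noise or nugget, and $\tau$ is an integer.

**Assumption 2.** $L\ge2B$ and $\Lambda\ge\Lambda_0$.

**Assumption 3.** $L\ge C_0\log\Lambda$.

Assumption 1 covers integer $\nu$ in even dimensions and half-integer $\nu$ in odd dimensions. The constants $\Lambda_0$ and $C_0$ are sufficiently large and depend only on $d,\nu,\ell,B$. Implied constants may also depend on $\sigma^2$ and $\alpha$, but never on $m$, $L$, $N$ or the design. For $d\ge2$, define
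$$\Lambda_N^*=N^{\frac1d-\frac1{2\tau(d-1)}},\qquad h_*=\big(\Lambda^{2\tau}N^{\frac d{d-1}}\big)^{-\frac1{2\tau+d}}=N^{-1/d}\Big(\frac{\Lambda_N^*}{\Lambda}\Big)^{\frac{2\tau}{2\tau+d}}.$$

### 3.1 Lower bounds for the acquisition

**Theorem 1.** *Under Assumptions 1 and 2, every design $X$ satisfies*
$$g(X)\gtrsim\min(1,\Lambda h_X)^d\,h_X^{2\tau}.\tag{1}$$
*If $d\ge2$ and $X$ has $n$ points, then also*
$$g(X)\gtrsim\Lambda^{-2\nu}\,n^{-d/(d-1)}.\tag{2}$$

Bound (1) is the reward for filling an interior hole. Bound (2) is a reward for refining the boundary. Informally, an observation near $\partial\Omega$ updates the posterior over a large region outside $\Omega$. The exact criterion ignores this region, but spectral truncation leaks part of the update back into $\Omega$. The two rewards balance at $h_X=h_*$.

### 3.2 Boundary collapse

**Theorem 2.** *Let $d\ge2$ and $N\ge N_0$, and suppose Assumption 1 holds. Run Algorithm 1 with parameters that may change at every step, satisfy Assumption 2, and have bandwidth at most $\Lambda$. For each compact $K\subset\Omega$,*
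$$\#\big((X_N\setminus X_0)\cap K\big)\le C_K\,h_*^{-d}=C_K\,N\,(\Lambda/\Lambda_N^*)^{\frac{2\tau d}{2\tau+d}}.$$
*Moreover, $I(X_N)\gtrsim(N_0+h_*^{-d})^{-2\nu/d}$ and $h_{X_N}\gtrsim(N_0+h_*^{-d})^{-1/d}$.*

If $N_0$ is fixed and $\Lambda=o(\Lambda_N^*)$, every weak limit of the empirical design measure is therefore supported on $\partial\Omega$. For bounded $\Lambda$,
$$I(X_N)\gtrsim N^{-\frac d{d-1}\cdot\frac{\nu}{\nu+d}},$$
and this exponent stays below $d/(d-1)$ for all $\nu$.

**Remark 1.** The experiments of Zhu and Li let both $m$ and $L$ grow like $\log N$, so the bandwidth is bounded. They also use stabilization and a nugget, so Theorem 2 does not contradict them. It shows that, for noiseless designs with such a schedule, stabilization is needed for the statistical rate as well as for numerical reasons.

### 3.3 Convergence rates and the critical basis size

**Theorem 3.** *Suppose Assumptions 1–3 hold and $(m,L)$ is fixed during the $N$ steps. For every initial design, $I(X_N)\lesssim h_{X_N}^{2\nu}$ and*
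$$h_{X_N}\lesssim\begin{cases}N^{-1},&d=1,\\ N^{-1/d}+h_*+(\Lambda^{2\tau}N)^{-1/(2\tau+d-2)},&d\ge2.\end{cases}$$

The last term comes from the edges of the cube. It is $O(N^{-1/d})$ when $\Lambda\gtrsim\Lambda_N^*$, because $1/(d-1)\le2/d$. Combining Theorems 2 and 3 gives the main result.

**Corollary 1 (Critical bandwidth).** *Let $d\ge2$ and fix $N_0$. For each budget $N$, run Algorithm 1 with one pair $(m,L)$, under Assumptions 1–3. The following are equivalent:*

1. $I(X_N)\lesssim N^{-2\nu/d}$;
2. $h_{X_N}\lesssim N^{-1/d}$;
3. $m/L\gtrsim\Lambda_N^*$.

*In particular, the optimal rate requires $M\gtrsim N^{1-\frac d{2\tau(d-1)}}$, and it is attained with $M\asymp N^{1-\frac d{2\tau(d-1)}}(\log N)^d$.*

| $d$ | $\nu$ | Critical $M$, up to logarithms | Optimal IMSE | IMSE for bounded $\Lambda$, at least |
|---|---|---|---|---|
| 2 | 1 | $N^{1/2}$ | $N^{-1}$ | $N^{-2/3}$ |
| 2 | 2 | $N^{2/3}$ | $N^{-2}$ | $N^{-1}$ |
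| 3 | 3/2 | $N^{3/4}$ | $N^{-1}$ | $N^{-1/2}$ |
| 3 | 5/2 | $N^{13/16}$ | $N^{-5/3}$ | $N^{-15/22}$ |

**Remark 2 (Choice of $(m,L)$).** Theorem 3 allows any initial design. Refreshing $L\asymp\log N$ and $m\asymp L\Lambda_N^*$ whenever the sample size doubles therefore gives the optimal rate without knowing the budget.

**Remark 3 (Optimality without accuracy).** Suppose $\Lambda_N^*\lesssim\Lambda=o(N^{1/d})$ in Corollary 1. The design $X_N$ is rate-optimal, yet there is an interior point at which $\widehat{\mathrm{IMSE}}_m/\mathrm{IMSE}\lesssim\Lambda^d/N\to0$; see Section A.5. Uniform relative error bounds therefore cannot yield the corollary.

## 4 Discussion

The HSGP surrogate needs only enough basis functions to keep its boundary reward below its interior reward. This takes polynomially fewer functions than design points. With still fewer, the design collapses onto the boundary.

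Several limits remain. The proofs use the locality of $(1-\Delta)^\tau$, so noninteger $\tau$ is not covered, and neither is noise. The constant $\Lambda_0$ is not explicit, and we do not show that the logarithmic padding is necessary. Below the threshold, our two bounds on $h_{X_N}$ match when $\Lambda\ge N^{\nu/(2\tau(d-1))}$, which is a nontrivial range for $d\ge3$. For smaller bandwidths the edge term leaves the exact rate open. The results concern exact arithmetic, and we report no numerical experiments.

## Appendix: Proofs

### A.1 Preliminaries

Rescaling inputs and outputs changes only constants, so assume $S(\omega)=(1+|\omega|^2)^{-\tau}$. We enlarge $\Lambda_0\ge1$ finitely many times. Put $\mathcal L=(1-\Delta)^\tau$, $\beta=\Lambda^{-2\nu}$, and
$$a_O(f,w)=\sum_{j=0}^\tau\binom\tau j\int_O\nabla^jf\cdot\nabla^jw,\qquad\|w\|_O^2=a_O(w,w),\qquad\|w\|_{O,s}^2=\sum_{j=0}^\tau s^{2j-2\tau}\|\nabla^jw\|_{L^2(O)}^2 .$$
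The subscript is omitted when $O=\mathbb R^d$. The space $\mathcal H=H^\tau(\mathbb R^d)$ with inner product $a$ has reproducing kernel $k$. Balls are written $\mathbb B(z,s)$. Besides the usual Sobolev, Poincaré and interpolation inequalities, we use two standard facts.

**(F1) Sampling inequalities** (Narcowich et al., 2005). If $w\in\mathcal H$ vanishes on $X$ and $h=h_X$, then $\|w\|_{\Omega,h}\lesssim\|w\|$ and $\sup_\Omega|w|\lesssim h^\nu\|w\|$. There is a constant $A_0$ such that $\|w\|_{Q,h}\lesssim\|\nabla^\tau w\|_{L^2(Q)}$ for every cube $Q\subset\Omega$ of side $A_0h$.

**(F2) Boundary regularity** (Agmon, 1965). Let $u\in H^\tau(\mathbb B(0,2))$ vanish for $x_d>0$ and solve $(b-\Delta)^\tau u=F$ for $x_d<0$, where $0\le b\le1$. Then the $H^{2\tau}$ norm of $u$ on the lower unit half ball is $\lesssim\|u\|_{H^\tau}+\|F\|_{L^2}$. Since $\tau>d/2$, so is $\max_{j\le\tau}\|\nabla^ju\|_{L^\infty(\mathbb B(0,1))}$.

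We have $P_X(t)=\sup\{w(t):\|w\|\le1,\ w|_X=0\}$. By (F1) and a bump function,
$$\operatorname{dist}(t,X)^\nu\lesssim P_X(t)\lesssim h_X^\nu,\qquad t\in\bar\Omega.\tag{3}$$

**Extensions.** Let $\tilde f\in\mathcal H$ be the minimum-norm extension of $f|_\Omega$. Then $a(\tilde f,w)$ depends only on $w|_\Omega$. Let $\Pi_X$ be kernel interpolation on $X$ and $r_f=\tilde f-\Pi_X\tilde f$. This residual vanishes on $X$, solves $\mathcal Lr_f=0$ outside $\bar\Omega$, and satisfies
$$a(r_f,w)=a(\tilde f,w)\quad\text{whenever }w|_X=0.\tag{4}$$

Let $\Omega'=(-3B/2,3B/2)^d$. Define the outer and inner strips
$$W_\delta=(-B-\delta,B+\delta)^d\setminus\bar\Omega,\qquad W_\delta^-=\Omega\setminus[-B+\delta,B-\delta]^d,\qquad W=W_{1/\Lambda}.$$
Let $Z_s$ be the set of points with $|x_i|>B-s$ for at least two coordinates. It is a neighborhood of the edges, and is empty if $d=1$. For $\delta\le s$, both strips meet $Z_s$ in measure $O(s\delta)$.

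For $w\in H^\tau(\Omega)$ and $\delta\le1/\Lambda$, extend $w$ across each face by a higher-order reflection that uses only its values in $W_\delta^-$. Then cut off at distance $\delta$. The result $w^\delta\in\mathcal H$ satisfies
$$\|w^\delta\|_{L^p}\lesssim\|w\|_{L^p(\Omega)},\qquad\|w^\delta\|_{W_\delta}\lesssim\|\nabla^\tau w\|_{L^2(\Omega)}+\delta^{-\tau}\|w\|_{L^2(W_\delta^-)}.\tag{5}$$
If $w$ vanishes outside $Z_s$ with $s\ge\delta$, so does $w^\delta$. For $f$ smooth on $\Omega'$, put $U_f=\tilde f-f$, which vanishes on $\Omega$. Then
$$a(\tilde f,w)=\int(\mathcal Lf)\,w^\delta+a_{W_\delta}(U_f,w^\delta).\tag{6}$$

**The surrogate as a descent method.** Regard $\Phi(y)=\hat k_m(\cdot,y)$ as a function with values in $L^2(\Omega)$, whose norm we write $|\cdot|$. Linear $L^2$-based estimates extend to such functions by summing over components. Put $R=r_\Phi$, $E(X)=\|R\|^2$ and $G=\widehat{\mathrm{IMSE}}_m$.

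The function $v_t=\{k(\cdot,t)-\Pi_Xk(\cdot,t)\}/P_X(t)$ has norm one, vanishes on $X$, and equals $P_X(t)$ at $t$. Adding $t$ to the design adds the direction $v_t$ to the range of $\Pi_X$. Hence
$$G(t)=\frac{|R(t)|^2}{P_X^2(t)}=|a(\tilde\Phi,v_t)|^2=E(X)-E(X\cup\{t\}),\qquad\mathrm{IMSE}(t)=\|v_t\|_{L^2(\Omega)}^2.\tag{7}$$
In particular, $|R|\le\sqrt g\,P_X$ on $\bar\Omega$, where $g=g(X)$.

Let $Dw=\sum_{\mathbf j\in[m]^d}\phi_{\mathbf j}\int_{\mathbb R^d}w\phi_{\mathbf j}$. Since $\mathcal L\phi_{\mathbf j}=\phi_{\mathbf j}/S(\omega_{\mathbf j})$ and the $\phi_{\mathbf j}$ are orthonormal on $(-L,L)^d$,
$$\int w\,\mathcal L\Phi=(Dw)|_\Omega,\qquad|\mathcal L\Phi|\le\Lambda^{d/2}.\tag{8}$$
Similarly, $|\nabla^j\Phi|^2\lesssim L^{-d}\sum_{\mathbf j}S(\omega_{\mathbf j})\lesssim1$ for $j\le\tau$. Thus $g\le E\le\|\tilde\Phi\|^2\lesssim1$.

Finally, define two lengths $\bar h$ and $\bar\delta$ by
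$$g=\min(1,\Lambda\bar h)^d\,\bar h^{2\tau}=\beta\bar\delta^d.\tag{9}$$
Then $(\Lambda\bar\delta)^d$ equals $(\Lambda\bar h)^{2\tau+d}$ if $\Lambda\bar h\le1$, and $(\Lambda\bar h)^{2\tau}$ otherwise.

### A.2 Interior holes

**Lemma 1.** *Inequality (1) holds. Equivalently, $h_X\lesssim\bar h$.*

*Proof.* Put $h=h_X$. Some ball of radius $ch$ in $\Omega$ misses $X$. Let $w\ge0$ be a standard bump of height one and radius $s\le ch$ inside it. By (4) and (8), $\int R\,\mathcal Lw=(Dw)|_\Omega$. Hence (3) and (7) give
$$|Dw|\lesssim\sqrt g\,h^\nu s^{d-2\tau}.$$

If $\Lambda h$ exceeds a large constant, take $s=ch$. Then $|w-Dw|\le\Lambda^{-1}\|\nabla w\|_{L^2}\le|w|/2$, so $|Dw|\gtrsim h^{d/2}$.

Otherwise take $s=\min\{ch,1/(2\Lambda)\}\asymp h$. The kernel of $D$ is a product over coordinates of
$$\frac1{2L}\sum_{j=1}^m\Big[\cos\frac{\pi j(x-y)}{2L}-\cos\frac{\pi j(x+y+2L)}{2L}\Big].$$
Let $x,y\in[-B,B]$ with $|x-y|\le1/\Lambda$. The first cosines sum to at least $m/2$. The second sum to at most $\sqrt2$, because $L\ge2B$. Since $m$ is large, the kernel is $\gtrsim\Lambda^d$ for such pairs, and $|Dw|\gtrsim\Lambda^{d/2}h^d$.

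Both cases give (1). ∎

### A.3 Energy in an exterior strip

The next proof uses the translation method of Savaré (1998).

**Lemma 2.** *Let $z\in\partial\Omega$ and $0<\delta\le s\le B/4$. Suppose $u\in H^\tau(\mathbb B(z,2s))$ vanishes in $\Omega$ and solves $\mathcal Lu=F$ outside $\bar\Omega$. Then*
$$\|u\|_{W_\delta\cap\mathbb B(z,s)}^2\lesssim\frac\delta s\,Y^2,\qquad Y=\|\nabla^\tau u\|_{L^2(\mathbb B(z,2s))}+s^\tau\|F\|_{L^2(\mathbb B(z,2s)\setminus\Omega)}.$$

*Proof.* Poincaré's inequality gives $\|u\|_{\mathbb B(z,2s),s}\lesssim Y$. Let $w=\chi u$, where $\chi$ is a cutoff equal to one on $\mathbb B(z,s)$ and supported in $\mathbb B(z,3s/2)$.

Let $\zeta\in\mathcal H$ vanish on $\Omega$, so that $a(u,\chi\zeta)=\int F\chi\zeta$. In $a(w,\zeta)-a(u,\chi\zeta)$ the terms $\chi\nabla^\tau u\cdot\nabla^\tau\zeta$ cancel. Integrating the remaining terms containing $\nabla^\tau\zeta$ by parts once gives
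$$|a(w,\zeta)|\lesssim Y\sum_{j<\tau}s^{j-\tau}\|\nabla^j\zeta\|_{L^2}.$$

Put $y=2\delta z/B$ and $w_y=w(\cdot-y)$. We claim that $w_y$ vanishes on $\Omega\cup W_\delta$. Suppose $|x|_\infty<B+\delta$ and $x-y\in\mathbb B(z,3s/2)$. If $|z_i|\ge B/2$, then $x_i-y_i$ has the sign of $y_i$, so $|x_i-y_i|=|x_i|-|y_i|<B$. Otherwise $|x_i-y_i|<7B/8$. Thus $x-y\in\Omega$, which proves the claim.

Take $\zeta=w-w_y$. Then $\|\nabla^j\zeta\|_{L^2}\le|y|\,\|\nabla^{j+1}w\|_{L^2}\lesssim\delta s^{\tau-j-1}Y$. Since $\|w_y\|=\|w\|$, we obtain $\|\zeta\|^2=2a(w,\zeta)\lesssim Y^2\delta/s$. Finally, $\zeta=u$ on $W_\delta\cap\mathbb B(z,s)$. ∎

Sum the lemma over boundedly overlapping balls of radius $1/(2\Lambda)$. For $\delta\le1/\Lambda$ and $s\ge2/\Lambda$, this gives
$$\|U_f\|_{W_\delta\cap Z_s}^2\lesssim\Lambda\delta\Big\{\|U_f\|_{W\cap Z_{2s}}^2+\Lambda^{-2\tau}\|\mathcal Lf\|_{L^2(W\cap Z_{2s})}^2\Big\}.\tag{10}$$
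The same holds with both sets $Z$ replaced by $\mathbb R^d$. The case $\delta\asymp1/\Lambda$ is trivial.

### A.4 Boundary holes and proof of Theorem 1

The central step is that a small acquisition forces the faces to be resolved at the scale $\bar\delta$.

**Lemma 3.** *There is a constant $A\ge2$ such that, for every $z\in\partial\Omega\setminus Z_{A/\Lambda}$,*
$$P_X\lesssim\bar\delta^\nu\quad\text{on }\bar\Omega\cap\mathbb B(z,\bar\delta).$$

*Proof.* Use local coordinates in which $z=0$ and $\Omega$ agrees with $\{x_d>0\}$ in $\mathbb B(0,A/\Lambda)$. Write $\mathbb B_\rho=\mathbb B(0,\rho)$ and $\|\cdot\|_\rho=\|\cdot\|_{\mathbb B_\rho,\rho}$. A small $\epsilon>0$ will be fixed in Step 2, and it determines $A$ and $\Lambda_0$.

*Step 1: a component of $\Phi$ whose extension has a kink.* Fix a real Schwartz function $\theta_0$ with $\theta_0(0)=1$ and Fourier transform supported in $(-1,1)^d$. Put $\theta=x_d^\tau\theta_0/\tau!$, whose transform is also supported there.

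Let $O$ be the ball of radius $1/2$ centered at the unit vector $\mathbf e_d$. The transforms of functions in $C_c^\infty(O)$ are dense in $C([-1,1]^d)$. Indeed, a measure annihilating them has an entire Fourier transform vanishing on $O$, and is therefore zero. Taking real parts, we find a real $\psi_0\in C_c^\infty(O)$ with $|\hat\psi_0-\hat\theta|\le\epsilon$ on $[-1,1]^d$.

Set $\psi(x)=\Lambda^{-\tau}\psi_0(\Lambda x)$, $\theta_\Lambda(x)=\Lambda^{-\tau}\theta(\Lambda x)$, $f=D\psi$ and $r=r_f$. Since $\psi\in C_c^\infty(\Omega)$, we have $f(y)=\langle\Phi(y),\mathcal L\psi\rangle_{L^2(\Omega)}$. Also $|\mathcal L\psi|\lesssim\Lambda^\nu$. By (7)–(9),
$$|r|\lesssim\bar\delta^{d/2}P_X\ \text{ on }\bar\Omega,\qquad|\mathcal Lf|\lesssim\Lambda^\tau.\tag{11}$$

Let $\chi_A(x)=\chi(\Lambda x/A)$, where $\chi\in C_c^\infty(\mathbb B_1)$ equals one on $\mathbb B_{1/2}$, and put $q=f-\chi_A\theta_\Lambda$. We claim that, with a constant independent of $\epsilon$,
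$$\sum_{j\le2\tau}\Lambda^{\tau+d/2-j}\|\nabla^jq\|_{L^2(\Omega')}\lesssim\epsilon.\tag{12}$$
Split $q$ into three terms.

- The term $D(\psi-\theta_\Lambda)$ has $m^d$ sine coefficients, each at most $\epsilon L^{-d/2}\Lambda^{-\tau-d}$, at frequencies $O(\Lambda)$. Parseval's identity gives the bound.
- The function $\theta_\Lambda$ is orthogonal to $\phi_{\mathbf j}$ for $\mathbf j\notin[m]^d$. Hence $D\theta_\Lambda-\theta_\Lambda$ is the sum of its signed images under reflection in the faces of $(-L,L)^d$. Their centers are $2B$-separated and at distance at least $B$ from $\Omega'$. Rapid decay gives the bound for large $\Lambda_0$.
- The term $(1-\chi_A)\theta_\Lambda$ satisfies the bound for large $A$.

The sum in (12) with $f$ in place of $q$ is consequently $O(1)$. A cutoff then gives $\|\tilde f\|\lesssim\Lambda^{-d/2}$ and $\|\tilde q\|\lesssim\epsilon\Lambda^{-d/2}$.

The function $f_0=\mathbf 1_{\{x_d>0\}}\chi_A\theta_\Lambda$ lies in $\mathcal H$ and vanishes outside $\Omega$. It is its own minimum-norm extension, so $\tilde f=f_0+\tilde q$. Apply (F2) to $U_q$ at scale $1/\Lambda$, and Sobolev's inequality to $q$. This gives $|\nabla^j\tilde q|\lesssim\epsilon\Lambda^{j-\tau}$ on $\mathbb B_{1/\Lambda}$ for $j\le\tau$.

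Put $\rho_0=\epsilon/\Lambda$. On $\mathbb B_{\rho_0}$ we have shown that $\nabla^\tau\tilde f=\mathbf 1_{\{x_d>0\}}\mathbf e_d^{\otimes\tau}+O(\epsilon)$, and that the lower derivatives are bounded. For $\rho\le\rho_0$ and $w\in H_0^\tau(\mathbb B_\rho)$, it follows that
$$\Big|a(\tilde f,w)-\int_{x_d>0}\partial_d^\tau w\Big|\le C\epsilon\rho^{d/2}\|w\|_\rho,\tag{13}$$
with $C$ independent of $\epsilon$.

The derivatives of $U_f$ up to order $\tau$ are bounded on $\mathbb B_{1/\Lambda}$. Using (5), (6) and (11) with width $\eta\rho$, where $0<\eta\le1$, we also get
$$|a(\tilde f,w)|\lesssim\rho^{d/2}\Big\{\eta^{1/2}\|w\|_\rho+\eta^{1-\tau}\rho^{-\nu}\sup_\Omega|w|\Big\}.\tag{14}$$

*Step 2: a small residual forces a small variance.* Put $\mathcal E(\rho)=\rho^{-d/2}\|r\|_\rho$. We find constants $\epsilon_1,C_1$ such that, for $\rho\le\rho_0$,
$$\mathcal E(\rho)\le\epsilon_1\quad\Longrightarrow\quad P_X\le C_1\rho^\nu\ \text{ on }\bar\Omega\cap\mathbb B_\rho.\tag{15}$$

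Let $p\ne0$ be a polynomial of degree less than $\tau$. Write $p=x_d^ip_1$ with $p_1\not\equiv0$ on $\{x_d=0\}$. For a bump $\xi_0\ge0$ in $\mathbb B_1$ and $\xi=x_d^{\tau-1-i}p_1\xi_0$,
$$\int_{x_d>0}\partial_d^\tau(\xi p)=-(\tau-1)!\int_{x_d=0}p_1^2\xi_0\ne0.$$
By compactness, there is a finite family of $\xi\in C_c^\infty(\mathbb B_1)$, depending only on $d$ and $\tau$, with the following property. For every such $p$ with $\sup_{\mathbb B_1}|p|=1$, one member makes this integral at least one.

Suppose $P_X(t)>C_1\rho^\nu$ for some $t\in\bar\Omega\cap\mathbb B_\rho$. By the Bramble–Hilbert lemma, $v_t=b\rho^\nu p(\cdot/\rho)+v'$, where $p$ is normalized as above, $b\ge0$, and $\|v'\|_\rho+\rho^{-\nu}\sup_{\mathbb B_\rho}|v'|\lesssim1$. Evaluating at $t$ gives $b\ge C_1-C$.

The function $w=\xi(\cdot/\rho)v_t/b$ vanishes on $X$. For large $C_1$ it satisfies $\|w\|_\rho\lesssim1$ and $\int_{x_d>0}\partial_d^\tau w\ge\frac34\rho^{d/2}$, with constants independent of $\epsilon$. Now fix $\epsilon$ so small that (13) gives $a(\tilde f,w)\ge\rho^{d/2}/2$. By (4), $a(\tilde f,w)=a(r,w)\lesssim\mathcal E(\rho)\rho^{d/2}$. Hence $\mathcal E(\rho)\gtrsim1$, which proves (15).

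*Step 3: passing to a smaller scale.* There is a constant $C_2$ with the following property. For each $\vartheta\in(0,1/4)$ there is $C_\vartheta$ such that, for $\rho\le\rho_0$ and $0<\kappa\le1$,
$$\sup_{\Omega\cap\mathbb B_\rho}|r|\le\kappa\rho^\tau\quad\Longrightarrow\quad\mathcal E(\vartheta\rho)\le C_2\mathcal E(\rho)+C_\vartheta\kappa^{1/(2\tau)}.\tag{16}$$

Suppose this fails for some $\vartheta$, along a sequence of designs and parameters with $C_\vartheta=i\to\infty$. Write $\mathcal E_i$ for the $i$th value of $\mathcal E(\rho)$. Since $\mathcal E(\vartheta\rho)\le\vartheta^{-\tau-d/2}\mathcal E(\rho)$, we have $\kappa_i^{1/(2\tau)}/\mathcal E_i\to0$.

The functions $u_i(x)=r_i(\rho_ix)/(\mathcal E_i\rho_i^\tau)$ have $\|u_i\|_1=1$ and tend to zero uniformly on the upper half ball. Pass to a subsequence with $u_i\rightharpoonup u$ and $\rho_i\to\rho_\infty$. Then $u=0$ for $x_d\ge0$, and $(\rho_\infty^2-\Delta)^\tau u=0$ for $x_d<0$.

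With $\chi\ge0$ as in Step 1, the function $\chi(u_i-u)$ vanishes on the rescaled design. Use it as a test function in (4), and apply (14) with $\eta=\kappa_i^{1/\tau}$. For the rescaled form $a_i$, this gives
$$|a_i(u_i,\chi(u_i-u))|\lesssim\kappa_i^{1/(2\tau)}/\mathcal E_i+\kappa_i^{1/\tau}/\mathcal E_i^2\to0.$$
By Rellich's theorem and weak convergence, the left side is $\int\chi|\nabla^\tau(u_i-u)|^2+o(1)$. Thus $u_i\to u$ strongly in $H^\tau(\mathbb B_{1/2})$.

By (F2) and the vanishing of $u$ for $x_d>0$, we have $|\nabla^ju(x)|\lesssim|x|^{\tau-j}$ on $\mathbb B_{1/2}$ for $j\le\tau$. Therefore $\mathcal E(\vartheta\rho_i)/\mathcal E_i\to\vartheta^{-d/2}\|u\|_\vartheta\le C$, with $C$ independent of $\vartheta$. This is a contradiction if $C_2>C$.

*Step 4: iteration.* We use a Campanato-type iteration. If $\Lambda\bar\delta$ exceeds a small constant, then $\bar h\lesssim\bar\delta$ by (9), and the lemma follows from (3) and Lemma 1.

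Otherwise put $\mu=d/(4\tau+2d)$ and $h=h_X$. Then $\Lambda h\lesssim(\Lambda\bar\delta)^{2\mu}$, so we may assume $h\le\rho_0$. Apply (6) with $w=r$ and width $h$. By (4), (5), (10) and (F1),
$$\|r\|^2=a(\tilde f,r)\lesssim\Lambda^{-d/2}\{(\Lambda h)^\tau+(\Lambda h)^{1/2}\}\|r\|.$$
Poincaré's inequality and (F1) give $\|r\|_{\rho_0}\lesssim\|r\|$. Hence $\mathcal E(\rho_0)\lesssim(\bar\delta/\rho_0)^\mu$.

Choose $\vartheta$ with $C_2\le\vartheta^{-\mu}/2$, and put $\rho_n=\vartheta^n\rho_0$. Choose $C_3$ large, and then $C_4$ large in terms of $C_3$. Suppose $\mathcal E(\rho_n)\le C_3(\bar\delta/\rho_n)^\mu$ and $\rho_n\ge C_4\bar\delta$. Then (15) applies. By (11), the hypothesis of (16) holds with $\kappa=C(\bar\delta/\rho_n)^{d/2}\le1$. Since $d/(4\tau)\ge\mu$,
$$\mathcal E(\rho_{n+1})\le(C_2C_3+CC_\vartheta)(\bar\delta/\rho_n)^\mu\le C_3(\bar\delta/\rho_{n+1})^\mu .$$
By induction, (15) applies at the last $\rho_n\ge C_4\bar\delta$. This proves the lemma. ∎

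*Proof of Theorem 1.* Lemma 1 gives (1). For (2), take $\Lambda_0\ge2A/B$, so that the central half of a face avoids $Z_{A/\Lambda}$. It contains a point $z$ with $\operatorname{dist}(z,X)\gtrsim n^{-1/(d-1)}$. By (3) and Lemma 3, $\bar\delta\gtrsim n^{-1/(d-1)}$. This is (2). ∎

### A.5 Proof of Theorem 2

Constants in this section may depend on $K$. Until the counting argument, $\Lambda$ denotes the bandwidth at the current step.

**Localization.** Let $t\in K\setminus X$ and $v=v_t$, and suppose $h=h_X\le h_K$ for a small constant $h_K$. We use the standard exponential decay argument for Lagrange functions (Hangelbroek et al., 2010).

Let $Q_i$ be the cube centered at $t$ with half-side $iA_0h$. Let $i_*\asymp1/h$ be the last index with $Q_{i_*+1}\subset\Omega$. Choose cutoffs $\chi_i$ equal to one on $Q_i$ and zero outside $Q_{i+1}$, and put $T_i=\|v\|_{\mathbb R^d\setminus Q_i}^2$.

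The function $(1-\chi_i)v$ vanishes on $X\cup\{t\}$, so it is orthogonal to $v$. With (F1), this gives
$$T_{i+1}\lesssim\|v\|_{Q_{i+1}\setminus Q_i,h}^2\lesssim T_i-T_{i+1},\qquad1\le i\le i_*.$$
Thus $T_i\lesssim e^{-2ci}$ and $\|v\|_{L^2(Q_{i+1}\setminus Q_i)}\lesssim h^\tau e^{-ci}$. For $w=\chi_{i_*}v$ and every integer $J\ge1$, it follows that
$$\|v-w\|\lesssim e^{-ci_*}\lesssim h^{\tau+d/2+1},\qquad\|w\|_{L^1}\lesssim h^{d/2}\big\{J^{d/2}\|v\|_{L^2(\Omega)}+e^{-cJ/2}h^\tau\big\}.$$
By (8), $|a(\tilde\Phi,w)|=|Dw|\le\min\{\|w\|_{L^2},\Lambda^{d/2}\|w\|_{L^1}\}$. Therefore
$$G(t)^{1/2}\lesssim\min(1,\Lambda h)^{d/2}\Big\{J^{d/2}\|v\|_{L^2(\Omega)}+(e^{-cJ/2}+h)h^\tau\Big\}.\tag{17}$$
Taking $J=1$ and using (F1) gives
$$G(t)\lesssim\Lambda^dh^{2\tau+d}.\tag{18}$$

**Steps with $h_{X_n}\le h_K$.** Suppose the algorithm selects $t\in K$, and put $h=h_{X_n}$. Compare (17) with (1), taking $J$ large and $h_K$ small. This gives $\mathrm{IMSE}(t)=\|v_t\|_{L^2(\Omega)}^2\gtrsim h^{2\tau}$. Comparing (18) with (2) gives $h\gtrsim h_*$, because the current bandwidth is at most the bound in the theorem and $X_n$ has at most $2N$ points.

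While $h_{X_n}\in(H/2,H]$, we have $I(X_n)\lesssim H^{2\nu}$, and each selection in $K$ lowers $I$ by at least $cH^{2\tau}$. There are therefore $O(H^{-d})$ such selections. Summing over dyadic $H\gtrsim h_*$ gives $O(h_*^{-d})$.

**Steps with $h_{X_n}>h_K$.** Here the selected point has $G(t)\gtrsim1$, by (1). Let $\chi\in C_c^\infty(\Omega')$ equal one on $\Omega$. Since $v_t$ is a combination of kernel sections centered in $\bar\Omega$, we have $a(\tilde\Phi,v_t)=a(\chi\Phi,v_t)$.

Split the series for $\Phi$ at $|\omega_{\mathbf j}|=J$. After multiplication by $\chi$, the high-frequency part has norm $O(J^{-\nu})$. The low-frequency part has derivatives up to order $2\tau$ bounded by $C_J$. Hence
$$G(t)^{1/2}\lesssim J^{-\nu}+C_J\|v_t\|_{L^2(\Omega')},$$
and a large $J$ gives $\|v_t\|_{L^2(\Omega')}\gtrsim1$. The selected functions $v_t$ are orthonormal, so their squares sum to at most $k(x,x)$ at each $x$. There are thus $O(1)$ such steps. This proves the bound on the number of points.

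**Consequences.** Take $K=[-B/2,B/2]^d$, which contains at most $n=N_0+Ch_*^{-d}$ points of $X_N$. Divide it into at least $2n$, and at most $Cn$, congruent cubes. At least half contain no design point in their interior. By (3), $I(X_N)\gtrsim n^{-2\nu/d}$, and also $h_{X_N}\gtrsim n^{-1/d}$. ∎

*Proof of Remark 3.* Here $h=h_{X_N}\asymp N^{-1/d}$. Choose $t\in[-B/2,B/2]^d$ with $\operatorname{dist}(t,X_N)\gtrsim h$. By (3) and the Gagliardo–Nirenberg inequality, $h^\nu\lesssim v_t(t)\lesssim\|v_t\|_{L^2(\Omega)}^{\nu/\tau}$. Thus $\mathrm{IMSE}(t)\gtrsim h^{2\tau}$, and (18) completes the proof. ∎

### A.6 Proof of Theorem 3

We now also use Assumption 3. Let $\Phi^0(y)=k(\cdot,y)|_\Omega$ and $\Psi=\Phi-\Phi^0$. The components of $\Phi^0$ are orthogonal to all functions vanishing on $\Omega$, so $\Phi^0$ is its own minimum-norm extension. Hence $U:=U_\Phi=\tilde\Psi-\Psi$.

**Lemma 4.** *We have $\|\tilde\Psi\|^2\lesssim\beta$ and, for $\delta\le1/\Lambda$,*
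$$\|U\|_{W_\delta}^2\lesssim\beta\delta,\qquad\|U\|_{W_\delta\cap Z_{4A/\Lambda}}^2\lesssim\beta\delta/\Lambda .$$

*Proof.* We first show that
$$|\nabla^j\Psi(y)|^2\lesssim\beta\Lambda^{2j-2\tau}\qquad(y\in\bar\Omega\cup W,\ j\le\tau).\tag{19}$$
By Parseval's identity, the omitted frequencies contribute at most $CL^{-d}\sum_{|\omega_{\mathbf j}|>\Lambda}|\omega_{\mathbf j}|^{2j-4\tau}\lesssim\Lambda^{2j-4\tau+d}$, which is the right side.

By the method of images, the full series differs from $k(x,y)$ by a signed sum of terms $k(x,y')$ with $\operatorname{dist}(y',\Omega)\ge L/2$. Away from the origin, $k$ and its derivatives are $O(e^{-|x|/2})$. This sum and its derivatives are therefore $O(e^{-L/4})$. Taking $C_0=4(\tau+\nu)$ in the rescaled units proves (19).

Cut off $\Psi$ at distance $1/\Lambda$ from $\Omega$, and call the result $\Psi_c$. By (19), $\|\Psi_c\|_O^2\lesssim\beta\operatorname{vol}(O)$ for every open $O$. Minimality gives $\|\tilde\Psi\|^2\lesssim\beta$ and $\|\tilde\Psi\|_W^2\le\|\Psi_c\|_W^2\lesssim\beta/\Lambda$. Together with (8), (10) and (19), this proves the first bound on $U$.

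For the second bound we need an off-diagonal estimate. Let $s_0=\max(8A,16\sqrt d)/\Lambda$ and $s_0\le s\le B$. Suppose $w\in\mathcal H$ vanishes outside $\bar\Omega\cup W$ and on $Z_{4s}$. We claim that
$$\|\tilde w\|_{W\cap Z_s}\lesssim(s\Lambda)^{-1}\|w\|_W.\tag{20}$$
Put $Y=\|\tilde w\|_{Z_{2s}}$. Lemma 2 on balls of radius $s/8$ gives $\|\tilde w\|_{W\cap Z_s}\lesssim(s\Lambda)^{-1/2}Y$.

Let $\mathcal H_0$ be the subspace of functions vanishing on $\Omega$. Define $u\in\mathcal H_0$ by $a(u,\zeta)=a_{Z_{2s}}(\tilde w,\zeta)$ for all $\zeta\in\mathcal H_0$. Then $\|u\|\le Y$, and $\mathcal Lu=0$ outside the closure of $\Omega\cup Z_{2s}$. Lemma 2 gives $\|u\|_{W\setminus Z_{4s}}\lesssim(s\Lambda)^{-1/2}Y$. Taking $\zeta=\tilde w-w$ yields
$$Y^2=a(u,\tilde w-w)=-a(u,w)\lesssim(s\Lambda)^{-1/2}Y\|w\|_W.$$
This proves (20).

Put $s_i=2^is_0$. A dyadic partition of unity writes $\Psi_c$ as a finite sum $\sum_{i\ge0}w_i$. Here $w_i$ vanishes outside $Z_{8s_i}$ and, for $i\ge1$, on $Z_{4s_{i-1}}$. By (19), $\|w_i\|_W^2\lesssim2^i\beta\Lambda^{-2}$. Minimality for $i=0$ and (20) for $i\ge1$ give
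$$\|\tilde\Psi\|_{W\cap Z_{s_0}}\lesssim\sum_{i\ge0}2^{-i}\,2^{i/2}\beta^{1/2}\Lambda^{-1}\lesssim\beta^{1/2}\Lambda^{-1}.$$
Now (8), (10) and (19) give the second bound. ∎

Define $\mathcal N(h)=1/h$ for $d=1$. For $d\ge2$, define
$$\mathcal N(h)=h^{-d}+(\Lambda^{2\tau}h^{2\tau+d})^{-(d-1)/d}+\Lambda^{-2\tau}h^{2-2\tau-d}.$$

**Lemma 5.** *Every design satisfies $E(X)\lesssim g\,\mathcal N(\bar h)$.*

*Proof.* We have $\|r_{\Phi^0}\|^2=I(X)$. By (3) and Lemmas 1 and 4, $E\lesssim\bar h^{2\nu}+\beta$. If $\Lambda\bar h$ exceeds a small constant, this is $\lesssim\bar h^{2\nu}\lesssim g\bar h^{-d}$.

Otherwise $g=\Lambda^d\bar h^{2\tau+d}$, and $h_X$, $\bar\delta$ and $\delta':=\Lambda\bar h^2$ are all at most $1/\Lambda$. Let $\chi$ be a cutoff at scale $1/\Lambda$, equal to one on $Z_{2A/\Lambda}$ and zero outside $Z_{4A/\Lambda}$. For $d=1$ take $\chi=0$. By (4),
$$E=a(\tilde\Phi,(1-\chi)R)+a(\tilde\Phi,\chi R).$$
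By (F1), both $(1-\chi)R$ and $\chi R$ have $H^\tau(\Omega)$ norm $O(E^{1/2})$. Apply (6) to the first term with width $\bar\delta$, and to the second with width $\delta'$.

By (5) and (8), the two volume integrals are at most
$$C\Lambda^{d/2}\|R\|_{L^1(\Omega)}\lesssim\Lambda^{d/2}\sqrt g\,\bar h^\nu=g\bar h^{-d}.$$
Every point of $W_{\bar\delta}^-\setminus Z_{2A/\Lambda}$ is within $\bar\delta$ of $\partial\Omega\setminus Z_{A/\Lambda}$. Lemma 3 therefore gives
$$\bar\delta^{-\tau}\|(1-\chi)R\|_{L^2(W_{\bar\delta}^-)}\lesssim\sqrt g\,\bar\delta^{\nu-\tau+1/2}=(\beta\bar\delta)^{1/2}.$$
Near the edges we use only (3) and Lemma 1:
$$\delta'^{-\tau}\|\chi R\|_{L^2(W_{\delta'}^-)}\lesssim\delta'^{-\tau}\sqrt g\,\bar h^\nu(\delta'/\Lambda)^{1/2}=(\beta\bar h^2)^{1/2}.$$
Combining these bounds with (5) and Lemma 4 yields
$$E\lesssim g\bar h^{-d}+(\beta\bar\delta)^{1/2}\{E^{1/2}+(\beta\bar\delta)^{1/2}\}+(\beta\bar h^2)^{1/2}\{E^{1/2}+(\beta\bar h^2)^{1/2}\}.$$
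Thus $E\lesssim g\bar h^{-d}+\beta\bar\delta+\beta\bar h^2$. For $d\ge2$, the right side equals $g\mathcal N(\bar h)$. For $d=1$, the last term is absent and $\beta\bar\delta=g\lesssim g/\bar h$. ∎

*Proof of Theorem 3.* Let $\bar h_n$ be the length in (9) for $X_n$, and fix $H>0$. Consider the steps with $\bar h_n\in[2^iH,2^{i+1}H)$. At these steps $g(X_n)$ is comparable to a common value $g_i$.

At the first of them, Lemma 5 gives $E\lesssim g_i\mathcal N(2^iH)$. By (7), $E$ never increases, and each of these steps lowers it by at least $cg_i$. There are therefore $O(\mathcal N(2^iH))$ of them. Every term of $\mathcal N$ is a negative power of its argument, so summing over $i\ge0$ shows that at most $C\mathcal N(H)$ steps have $\bar h_n\ge H$.

For $d\ge2$, the three terms of $\mathcal N(h)$ equal $N$ at $h=N^{-1/d}$, at $h=h_*$, and at $h=(\Lambda^{2\tau}N)^{-1/(2\tau+d-2)}$, respectively. In every dimension, taking $H$ to be a large multiple of the bound in the theorem makes $C\mathcal N(H)<N$. Some step then has $\bar h_n<H$, and Lemma 1 gives $h_{X_N}\le h_{X_n}\lesssim H$. The bound on $I(X_N)$ follows from (3). ∎

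## References

Agmon, S. (1965). *Lectures on Elliptic Boundary Value Problems*. Van Nostrand.

Bånkestad, M., S. Jarl, and J. Sjölund (2026). Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.

Binois, M., J. Huang, R. B. Gramacy, and M. Ludkovski (2019). Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61.

Gauthier, B. and L. Pronzato (2014). Spectral approximation of the IMSE criterion for optimal designs in kernel-based interpolation models. *SIAM/ASA J. Uncertain. Quantif.* 2.

Hangelbroek, T. (2017). On a polyharmonic Dirichlet problem and boundary effects in surface spline approximation. arXiv:1708.09017.

Hangelbroek, T., F. J. Narcowich, and J. D. Ward (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.

Johnson, M. J. (2000). Overcoming the boundary effects in surface spline interpolation. *IMA J. Numer. Anal.* 20.

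Karvonen, T. and G. Santin (2026). Greedy kernel quadrature: Entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488.

Löhndorf, M. and J. M. Melenk (2017). On thin plate spline interpolation. arXiv:1705.05178.

Narcowich, F. J., J. D. Ward, and H. Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Sacks, J., W. J. Welch, T. J. Mitchell, and H. P. Wynn (1989). Design and analysis of computer experiments. *Statist. Sci.* 4.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152.

Solin, A. and S. Särkkä (2020). Hilbert space methods for reduced-rank Gaussian process regression. *Stat. Comput.* 30.

Wenzel, T., G. Santin, and B. Haasdonk (2021). A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. *J. Approx. Theory* 262.

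Wirtz, D. and B. Haasdonk (2013). A vectorial kernel orthogonal greedy algorithm. *Dolomites Res. Notes Approx.* 6.

Zhu, H. and C. Li (2026). Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414.
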